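# SYNTHETIC LIFETIMES FOR RELATIVE ERROR PREDICTION FROM CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a right-censored observation can be replaced by one positive "synthetic lifetime" to which relative error regression applies as if nothing had been censored. Censoring is independent, with a known continuous law $G$. The lifetime law on $(0,\tau)$ is arbitrary, and $G$ charges this interval and satisfies $G<1$ on it. For the mean squared relative error, a synthetic lifetime exists if and only if $\tau<\infty$ and $1-G(t)$ is at least a constant multiple of $(\tau-t)^2$. It must be randomized. We then consider every continuous unimodal loss depending on the ratio of outcome to prediction, and require its risk to be preserved up to an increasing affine map. This is possible only for a two-parameter family, the losses of the Gini means. For each of them we give a necessary and sufficient condition on $G$.

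*2020 Mathematics Subject Classification.* 62N01, 62G08, 60G50.

*Key words and phrases.* Censored data, Synthetic data, Relative regression, Gini means, Choquet–Deny equation.

## 1. Introduction

A classical way to handle a censored response is to replace it by a synthetic one and then use a method designed for complete data.

Let $T>0$ be a lifetime, $X$ a covariate and $C$ an independent censoring time with survival function $\bar G=1-G$. One observes $X$, $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. Park and Stefanski [14] showed that the mean squared relative error (MSRE) $\mathbb E[(1-a/T)^2\mid X=x]$ is minimized by

$$r(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$

Jones *et al.* [10] estimated $r$ from complete data. Khardani, Nefzi and Thabet [11] treated censored $\alpha$-mixing data. Their equation (3) introduces synthetic data by writing $\varphi(Y^*)=\delta\varphi(Y)/\bar G(Y)$ for every measurable $\varphi$, and they use it with both $\varphi(t)=t^{-1}$ and $\varphi(t)=t^{-2}$.

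This is only a notation, since the second synthetic variable is not the square of the first. It does raise a question. *Is there an actual lifetime, computed from $(Y,\delta)$, whose relative error regression on $X$ is $r$, whatever the law of $(X,T)$?*

For least squares the answer is well known. Synthetic responses were proposed by Buckley and James [2], Koul, Susarla and Van Ryzin [12] and Leurgans [13], and developed by Zheng [20], Fan and Gijbels [7] and Rubin and van der Laan [17]. Sandqvist [18] gives a recent general treatment. Each of these constructions matches one conditional mean. For other criteria one usually modifies the loss, as De Backer, El Ghouch and Van Keilegom [5] do for quantiles. Steingrimsson, Diao and Strawderman [19] treat general losses and obtain an implementation by response imputation for the squared error.

The closest structural result we know is due to Patton [15], who determined the losses whose ranking of forecasts survives *every* conditionally unbiased proxy. We ask instead whether *some* proxy can be built from censored data. We have not found this question in the literature.

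For the MSRE, one variable has to match two moments. We show that this is impossible when lifetimes are unrestricted, and impossible without randomization. It can nevertheless be done even if $\bar G$ vanishes at the end of the lifetime range, provided it vanishes at most quadratically.

We then solve the problem for all continuous unimodal relative losses. The admissible ones are exactly those minimized by the means of Gini [9]. In particular, the absolute relative errors admit no synthetic lifetime, however light the censoring. The Gini means also arise in the characterization of homogeneous means by Aczél and Daróczy [1]. There a two-function form of the mean is assumed, whereas here it is a conclusion.

Section 2 describes the model and Section 3 states the results. Section 4 gives examples, including an application to $\alpha$-mixing data. Proofs are in Section 5 and the Appendix.

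## 2. Description of the model and synthetic lifetimes

Fix $\tau\in(0,\infty]$. The lifetime takes values in $(0,\tau)$, and its joint law with $X$ is otherwise unknown. The censoring time takes values in $(0,\infty)$ and is independent of $(X,T)$.

A *rule* is a variable $Z=\zeta(Y,\delta,\omega)$ with values in $(0,\infty)$. Here $\zeta$ is measurable, and $\omega$ is uniform on $(0,1)$ and independent of $(X,T,C)$. The function $\zeta$ may depend on $G$ and $\tau$, but not on the law of $(X,T)$.

Write $\mathbb E_t$ for expectation when $T=t$, and put

$$Z_t=\zeta(t\wedge C,1_{\{t\le C\}},\omega),\qquad Z^\circ=\zeta(C,0,\omega).$$

All our obstructions come from the identity

$$Z_t=Z^\circ\quad\text{on }\{C<t\}.\tag{1}$$

We say that $Z$ *preserves $r$* if $\mathbb EZ^{-2}<\infty$ and

$$\frac{\mathbb EZ^{-1}}{\mathbb EZ^{-2}}=\frac{\mathbb ET^{-1}}{\mathbb ET^{-2}}$$

for every law of $T$ carried by one or two points. This minimal requirement will turn out to suffice for all laws with $\mathbb ET^{-2}<\infty$.

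A general relative loss has the form $\Lambda(\log(t/a))$, where $a$ is the prediction.

**Definition 2.1.** A rule $Z$ is a *synthetic lifetime for $\Lambda$* if there are a constant $c>0$ and a finite function $b$ such that

$$\mathbb E_t\,\Lambda(\log(Z/a))=c\,\Lambda(\log(t/a))+b(t)\qquad\text{for all }a>0,\ 0<t<\tau.\tag{2}$$

If $\mathbb Eb(T)<\infty$, the risks of all predictors $a(X)$ then undergo the same increasing affine map. The ranking of predictors is therefore unchanged, including within a misspecified model.

For real $p\le q$ define

$$\Lambda_{p,q}(u)=\int_0^u\frac{e^{qv}-e^{pv}}{q-p}\,dv\quad(p<q),\qquad \Lambda_{p,p}(u)=\int_0^u ve^{pv}\,dv.$$

For $p<q$ and finite moments, the best prediction is the Gini mean $(\mathbb ET^q/\mathbb ET^p)^{1/(q-p)}$. The MSRE corresponds to $2\Lambda_{-2,-1}$.

## 3. Assumptions and main results

We use two assumptions.

**(G)** $G$ is continuous, $G(t)<1$ for all $t<\tau$, and $G(t_0)>0$ for some $t_0<\tau$.

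**(L)** $\Lambda:\mathbb R\to[0,\infty)$ is continuous, nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and vanishes exactly at $0$.

*Discussion of the assumptions.* Assumption (G) says that every lifetime can be observed and that some censoring occurs. Unlike [11], we allow $\bar G(\tau)=0$ and $\tau=\infty$. Assumption (L) involves no convexity, differentiability or growth condition.

**Theorem 3.1.** *Assume (G).*

*(a) A rule $Z$ preserves $r$ if and only if, for some $c>0$,*

$$\mathbb E_tZ^{-1}=c\,t^{-1},\qquad \mathbb E_tZ^{-2}=c\,t^{-2}\qquad(0<t<\tau).\tag{3}$$

*This is also equivalent to being a synthetic lifetime for the MSRE.*

*(b) Such a rule exists if and only if $\tau<\infty$ and*

$$D:=\sup_{t<\tau}\frac{G(t)}{\bar G(t)}\Big(1-\frac t\tau\Big)^2<\infty.$$

*In that case $c=1/(1+D)$ is attained, and every such rule has $c\le 1/(1+D/4)$.*

*(c) No such rule is a function of $(Y,\delta)$ alone.*

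*(d) There is such a rule with $T/Z$ bounded by a constant if and only if $\tau<\infty$ and, for some $\kappa>0$, $\bar G(t)\ge\kappa(1-t/\tau)$ on $(0,\tau)$.*

**Theorem 3.2.** *Assume (G) and (L). If $\Lambda$ admits a synthetic lifetime, then $\Lambda$ is a positive multiple of some $\Lambda_{p,q}$.*

**Theorem 3.3.** *Assume (G), and put $I(t)=\int_0^t du/\bar G(u)$. The loss $\Lambda_{p,q}$ admits a synthetic lifetime if and only if the corresponding condition below holds.*

| Exponents | Necessary and sufficient condition |
|---|---|
| $p=q=0$ | none |
| $p=0<q$ | $\int_0^{t_0}G(t)\,t^{-1}dt<\infty$ |
| $p<0=q$ | $\tau<\infty$ |
| $p<0<q$ | $\tau<\infty$ and $\int_0^{\tau}G(t)^{1-p/q}\,t^{p-1}dt<\infty$ |
| $p<q<0$ | $\tau<\infty$ and $\inf_{t<\tau}\bar G(t)(\tau-t)^{-p/(p-q)}>0$ |
| $p=q<0$ | $\tau<\infty$ and $\sup_{t<\tau}(\tau-t)\log(1/\bar G(t))<\infty$ |
| $0<p<q$ | $\tau<\infty$ and $\int_0^\tau I(t)^{q/p-1}dt<\infty$ |
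| $0<p=q$ | $\tau<\infty$ and $\int_0^\tau\log(1+I(t))\,dt<\infty$ |

Together, Theorems 3.2 and 3.3 decide existence for every pair $(\Lambda,G)$ satisfying (L) and (G).

*Remark 3.1 (Deleting observations).* A rule must return a lifetime for every observation. If deletion is allowed and $\bar G(\tau)>0$, any loss can be handled by discarding all censored observations and keeping an uncensored one with probability $\bar G(\tau)/\bar G(Y)$. For the MSRE, deletion amounts to setting $1/Z=0$, and it does not improve the threshold in Theorem 3.1(b). Indeed, the proof of necessity applies to any real-valued $1/Z$ with $0<\mathbb E_tZ^{-2}<\infty$.

## 4. Examples

**Uniform censoring.** Let $C$ be uniform on $(0,\tau)$, so that the deletion scheme above keeps nothing. Toss a fair coin $\epsilon=\pm1$ and set

$$\frac1Z=\lambda\,\frac{\delta}{Y}+\frac{\lambda'}{\tau},\qquad \lambda=\frac{3+\epsilon\sqrt3}{4},\qquad \lambda'=\frac{3-\epsilon\sqrt3}{4}.$$

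Both $\lambda$ and $\lambda'$ have first and second moments $3/4$, and $\lambda\lambda'=3/8$. Since $\mathbb E_t\delta=1-t/\tau$, we get (3) with $c=3/4$. Moreover $Z\ge 2T/3$.

**Common criteria.** For the third column, suppose that $\tau<\infty$, that $G(t)=O(t)$ at $0$, and that $\bar G(t)\asymp(\tau-t)^k$ at $\tau$ for some $k\ge0$.

| Loss | $(p,q)$ | A synthetic lifetime exists |
|---|---|---|
| $(T-a)^2/T^2$ | $(-2,-1)$ | if and only if $k\le2$ |
| $(T-a)^2/a^2$ | $(1,2)$ | if and only if $k<2$ |
| $(T-a)^2/(Ta)$, see [4] | $(-1,1)$ | for every $k$ |
| $T/a-\log(T/a)-1$ | $(0,1)$ | for every $k$ |
| $\lvert 1-a/T\rvert^{\gamma}$, $\gamma>0$, $\gamma\ne2$ | none | never |
| $\lvert T-a\rvert/T+\lvert T-a\rvert/a$, see [3] | none | never |
| $\lvert T-a\rvert/(T+a)$ | none | never |

The last three rows follow from Theorem 3.2, because $\Lambda_{p,q}(u)\sim u^2/2$ at $0$.

**Mixing data.** Let $(X_i,T_i)$ be stationary, with $X_i\in\mathbb R^d$ and $\alpha(n)=O(n^{-\nu})$ for some $\nu>2$. Let $(C_i,\omega_i)$ be i.i.d. and independent of this sequence. The complete-data estimator applied to a synthetic sample is

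$$r_n^*(x)=\frac{\sum_i Z_i^{-1}K((X_i-x)/h_n)}{\sum_i Z_i^{-2}K((X_i-x)/h_n)}.$$

**Corollary 4.1.** *Use a rule from Theorem 3.1(d), and suppose that:*

- *$T$ is bounded away from zero;*
- *$X_1$ has a bounded density $f_X$ with $f_X(x)>0$, and the pairs $(X_1,X_j)$, $j\ge2$, have uniformly bounded densities;*
- *$m_\ell=f_X\,\mathbb E[T^{-\ell}\mid X=\cdot\,]$ is $C^2$ near $x$ for $\ell=1,2$;*
- *$K$ is a bounded symmetric density with compact support, $h_n\to0$ and $nh_n^d\to\infty$.*

*Then $r_n^*(x)-r(x)=O_{\mathbb P}\big(h_n^2+(nh_n^d)^{-1/2}\big)$.*

The corollary covers uniform censoring on $(0,\tau)$, which lies outside the assumptions of [11]. Their variance formula is proportional to $\mathbb E[(T-r(x))^2T^{-4}/\bar G(T)\mid X=x]$. Under uniform censoring it is infinite whenever the conditional density of $T$ stays away from zero near $\tau$.

## Conclusion

Under (G) and (L), replacing each censored observation by a single lifetime can preserve a relative risk only within the Gini family, and Theorem 3.3 says exactly when it can. For the MSRE, a lifetime exists up to quadratic decay of $\bar G$, and one with bounded $T/Z$ exists up to linear decay. These are existence results for known $G$. Randomization adds noise, and we make no claim about efficiency or about rates when $G$ is estimated.

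## 5. Auxiliary results and proofs

We use four lemmas, proved in the Appendix.

**Lemma 5.1.** *A rule $Z$ is a synthetic lifetime for $\Lambda_{p,q}$ if and only if the following holds for all $t$, with all expectations finite.*

- *If $pq\neq0$: $\mathbb E_tZ^p=ct^p$ and $\mathbb E_tZ^q=ct^q$. When $p=q$, the second equation is replaced by $\mathbb E_t[Z^p\log Z]=ct^p\log t$.*
- *If exactly one exponent $s$ is nonzero: $c=1$, $\mathbb E_tZ^s=t^s$ and $\mathbb E_t|\log Z|<\infty$.*
- *If $p=q=0$: $c=1$, $\mathbb E_t\log Z=\log t$ and $\mathbb E_t\log^2Z<\infty$.*

When $pq\ne0$, put $(s,\rho)=(q,p/q)$ if $p<0$, and $(s,\rho)=(p,q/p)$ if $p>0$. Then $\rho<0$ or $\rho\geq1$. Let

$$\psi(x)=\begin{cases}x^{\rho-1},&\rho\ne1,\\ \log(1+x),&\rho=1,\end{cases}\qquad \Phi(x)=x\psi(x).$$

**Lemma 5.2.** *For $pq\ne0$, the loss $\Lambda_{p,q}$ admits a synthetic lifetime if and only if there is a rule $U$ with*

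$$\mathbb E_tU=t^s\ \text{ for all }t,\qquad M:=\sup_t\mathbb E_t\Phi(U/t^s)<\infty.\tag{4}$$

*If $\rho\neq1$, one may take $c=M^{1/(1-\rho)}$.*

For a finite positive measure $\mu$ on $\mathbb R$, write $\hat\mu(s)=\int e^{sv}\mu(dv)$. Call $g$ *$\mu$-harmonic* if $\int g(u+v)\mu(dv)=g(u)$ for all $u$, the integral converging absolutely. We use the following result of Deny [6]; see also [16].

> If the support of $\mu$ generates a dense subgroup of $\mathbb R$, every continuous nonnegative $\mu$-harmonic function is a nonnegative combination of the functions $e^{su}$, where $s$ ranges over the at most two real roots of $\hat\mu(s)=1$.

The hypothesis holds whenever $\mu$ has a nonzero absolutely continuous part. The next two lemmas add a constant to the equation. Exchangeability and ladder variables, on which their proofs rest, are established tools for Deny's equation; see [16].

**Lemma 5.3.** *Let $\pi$ be a probability measure with a nonzero absolutely continuous part. Let $w$ be continuous and satisfy $\int w(u+v)\pi(dv)=w(u)+A$ for all $u$, with $A$ constant. Suppose either that $w$ is bounded below, or that $\pi$ is carried by $(-\infty,0]$ and $w$ is bounded below there. Then the distribution $w''$ is a linear combination of the functions $e^{su}$ with $s$ real and $\hat\pi(s)=1$.*

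**Lemma 5.4.** *Let $\Lambda$ satisfy (L), and let $\mu$ be a finite positive measure with a nonzero absolutely continuous part. If, for a constant $b$,*

$$\int\Lambda(u+v)\,\mu(dv)=\Lambda(u)+b\qquad(u\in\mathbb R),\tag{5}$$

*then $\Lambda$ is a positive multiple of some $\Lambda_{p,q}$.*

### Proof of Theorem 3.1

(a) Put $v(t)=\mathbb E_tZ^{-2}$. One-point laws give $\mathbb E_tZ^{-1}=tv(t)$. Now take the uniform law on $\{t,u\}$. The average of $t$ and $u$ with weights $v(t),v(u)$ must equal their average with weights $t^{-2},u^{-2}$. Hence $t^2v(t)$ is constant, which is (3). The converse follows by integration, and the last assertion is Lemma 5.1.

(b) Suppose that (3) holds. The variables $e_t=t/(cZ_t)-1$ have mean zero and variance $1/c-1$. Take $t<u<\tau$ with $G(t)>0$, and put

$$\bar w=\mathbb E[1/(cZ^\circ)\mid C<t],\qquad \eta^2=(1/c-1)\,\bar G(t)/G(t).$$

Apply the Cauchy–Schwarz inequality to the covariances of $e_t$ and $e_u$ with $1_{\{C<t\}}$. By (1), this gives $|t\bar w-1|\le\eta$ and $|u\bar w-1|\le\eta$. Therefore

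$$u-t=t(u\bar w-1)-u(t\bar w-1)\le(u+t)\eta,$$

that is,

$$\frac1c-1\ge\frac{G(t)}{\bar G(t)}\Big(\frac{u-t}{u+t}\Big)^2.$$

Let $u\uparrow\tau$. If $\tau=\infty$, the resulting bound $G(t)/\bar G(t)$ is unbounded in $t$, a contradiction. If $\tau<\infty$, we get $1/c-1\ge D/4$.

Conversely, for $\tau<\infty$ and $s<0$, define the shifted inverse-weighting rule

$$U^{(s)}=\tau^s+\frac{\delta\,(Y^s-\tau^s)}{\bar G(Y)}.\tag{6}$$

It is positive and satisfies $\mathbb E_tU^{(s)}=t^s$. Also

$$\mathbb E_t\big(tU^{(-1)}\big)^2=1+\frac{G(t)}{\bar G(t)}\Big(1-\frac t\tau\Big)^2.$$

So Lemma 5.2 applies with $\rho=2$ and $M=1+D$.

(c) Suppose that $Z_t$ equals a number $z(t)$ on $\{C\ge t\}$. For $\ell=1,2$, (1) and (3) give

$$\bar G(t)\,(t/z(t))^\ell=c-t^\ell\,\mathbb E[(Z^\circ)^{-\ell};C<t]\longrightarrow c\qquad(t\downarrow0).$$

Hence $c^2=c$ and $c=1$. This contradicts (b), since $D>0$.

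(d) Suppose that $T/Z\le M$. Then $\tau<\infty$ by (b). For $t<u<\tau$,

$$c/t-c/u=\mathbb E[Z_t^{-1}-Z_u^{-1};C\ge t]\le M\bar G(t)/t.$$

Letting $u\uparrow\tau$ proves necessity.

For sufficiency put $U=U^{(-1)}$, $V=U^{(-2)}$ and $c=\kappa/(1+\kappa)$. If $\delta=0$, then $V=U^2$. If $\delta=1$, write $y=\tau/Y$. Then

$$y\le\tau U\le1+y/\kappa\le y/c,\qquad \tau^2V=(y+1)\tau U-y.$$

It follows that $y\tau U\le\tau^2V\le(\tau U)^2$. In both cases, therefore, $R:=V/(cU^2)$ lies in $[1,1/c]$.

Given $(Y,\delta)$, let $\xi$ have mean one and take values in $\{1/2,\,2R-1\}$. Its second moment is $R$. Set $1/Z=cU\xi$. The first two conditional moments of $1/Z$ are $cU$ and $cV$, which proves (3). Finally $1/Z\le2U\le2/(cT)$. □

### Proof of Theorem 3.2

The function $b(t)=\mathbb E_t\Lambda(\log(Z/t))$ is measurable and finite. Give $T$ a density on $(t_0,\tau)$ for which $\mathbb Eb(T)<\infty$. Let $\mu$ be $c^{-1}$ times the law of $\log(Z/T)$. Taking $a=te^{-u}$ in (2) and integrating over $t$ gives (5).

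On the event $\{C<t_0\}$, which has positive probability, $\log(Z/T)=\log Z^\circ-\log T$. Here $T$ has a density and is independent of $(C,Z^\circ)$. Thus $\mu$ has a nonzero absolutely continuous part, and Lemma 5.4 applies. □

### Proof of Theorem 3.3

We use Lemmas 5.1 and 5.2 throughout. We also use Leurgans' transformation [13]: for $s>0$, the function

$$H_s(y)=\int_0^y\frac{d(u^s)}{\bar G(u)}$$

satisfies $H_s(y)\ge y^s$ and $\mathbb E_tH_s(Y)=t^s$.

*Step 1: necessity of $\tau<\infty$.* If $p<0$, then (1) gives

$$ct^p=\mathbb E_tZ^p\ge\mathbb E[(Z^\circ)^p;C<t_0]>0\qquad(t>t_0),$$

so $\tau<\infty$. If $p>0$, then (4) makes the variables $U_t/t^p$ uniformly integrable with mean one. If $\tau$ were infinite, (1) would make them tend to zero almost surely as $t\to\infty$, which is impossible.

*Step 2: the case $q=0$.* If $p=0$, take $\log Z=\delta\log Y/\bar G(Y)$. If $p<0$ and $\tau<\infty$, take $Z^p=U^{(p)}$ from (6). In both cases $Z_t$ takes at most two values, so all the required moments are finite.

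*Step 3: the case $p\le0<q$.* Suppose that $Z$ is a synthetic lifetime. For $t<t_0$ with $G(t)>0$, put $z(t)=t(2c/G(t))^{1/q}$. Markov's inequality gives $\mathbb P(Z_t>z(t))\le G(t)/2$. By (1),

$$\mathbb P(Z_{t_0}\le z(t))\ge\mathbb P(C<t,\ Z_t\le z(t))\ge G(t)/2.$$

So the quantile of $Z_{t_0}$ of order $G(t)/2$ is at most $z(t)$. For every nonincreasing $\varphi\ge0$, it follows that

$$\mathbb E\varphi(Z_{t_0})\ge\frac12\int_0^{t_0}\varphi(z(t))\,dG(t).$$

If $p<0$, take $\varphi(z)=z^p$ to get $\int_0^{t_0}t^pG^{-p/q}dG<\infty$. If $p=0$, take $\varphi(z)=\log^+(1/z)$ and use $\int|\log G|\,dG\le1$ to get $\int_0^{t_0}\log^+(1/t)\,dG<\infty$. In each case Fubini's theorem gives the stated condition.

For sufficiency when $p=0$, take $Z^q=H_q(Y)$. Then $Z_t$ is bounded above and is at least $t\wedge C$, so $\mathbb E_t|\log Z|<\infty$.

When $p<0$, recall that $\rho=p/q<0$, and define $B>0$ by

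$$B(y)^\rho=\tau^p+|p|\int_y^\tau G(u)^{-\rho}u^{p-1}du.$$

The function $B$ is nondecreasing, and $B(y)^\rho\ge G(y)^{-\rho}y^p$. Hence $\int_0^tB\,dG\le B(t)G(t)\le t^q$. By Fubini's theorem and the stated condition, $\int_0^\tau B^\rho dG<\infty$. Define

$$U=(1-\delta)\frac{B(Y)}2+\frac{\delta}{\bar G(Y)}\Big(Y^q-\frac12\int_0^YB\,dG\Big).$$

Then $\mathbb E_tU=t^q$, and $U\ge Y^q/2$ when $\delta=1$. Consequently

$$\mathbb E_t(U/t^q)^\rho\le2^{-\rho}\Big(1+\tau^{-p}\int_0^\tau B^\rho dG\Big),$$

which proves (4).

*Step 4: the case $p\le q<0$.* Put $x_t=1-(\tau/t)^q$, which is comparable to $\tau-t$ on $(0,\tau)$. If $U$ satisfies (4), then for $t<u<\tau$,

$$t^q-u^q=\mathbb E[U_t-U_u;C\ge t]\le\mathbb E[U_t;C\ge t].$$

Letting $u\uparrow\tau$ gives $\mathbb E[U_t/t^q\mid C\ge t]\ge x_t/\bar G(t)$. Since $\Phi$ is increasing and convex, Jensen's inequality yields

$$\sup_t\ \bar G(t)\,\Phi\big(x_t/\bar G(t)\big)<\infty.\tag{7}$$

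Conversely, the rule (6) satisfies $U^{(q)}/t^q\le1+\delta x_t/\bar G(t)$ when $T=t$. As $\Phi(1+x)$ is bounded by a multiple of $1+\Phi(x)$, (7) implies (4).

For $\rho>1$, (7) says that $\bar G(t)$ is at least a multiple of $x_t^{\rho/(\rho-1)}$, and $\rho/(\rho-1)=p/(p-q)$. For $\rho=1$, it says that $x_t\log(1/\bar G(t))$ is bounded.

*Step 5: the case $0<p\le q$.* Write $H=H_p$ and $\Psi(x)=\int_0^x\psi$. Then $\Psi\le\Phi\le k\Psi$ with $k=\max(\rho,2)$, and $\Phi(2x)$ is bounded by a multiple of $\Phi(x)$. Since $H\asymp I$ near $\tau$, the stated condition is equivalent to

$$J:=\int_0^\tau\psi(H(u))\,d(u^p)<\infty.$$

If $J<\infty$, take $U=H(Y)$. We have $\mathbb E_t\Psi(U)=\int_0^t\psi(H)\,d(u^p)\le J$. This gives the bound in (4) for $t\ge\tau/2$. For smaller $t$, use $U/t^p\le1/\bar G(\tau/2)$.

Conversely, suppose that (4) holds. We may assume $\bar G(\tau)=0$, since otherwise $H$ is bounded. Then $U_t\to U^\circ$ almost surely as $t\uparrow\tau$. Uniform integrability and Fatou's lemma give $\mathbb EU^\circ=\tau^p$ and $\mathbb E\Phi(U^\circ)<\infty$. Since $\mathbb E[U^\circ;C<t]\le t^p$, we obtain

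$$\mathbb E[U^\circ;C\ge t]\ge\tau^p-t^p.$$

We conclude as in the classical Garsia–Neveu lemma. Integrate this inequality against $d\psi(H(t)\wedge n)$, and put $H^{(n)}=H(C)\wedge n$. For $\eta>0$,

$$\begin{aligned}\mathbb E\Psi(H^{(n)})&=\int_0^\tau\psi(H)1_{\{H<n\}}\,d(t^p)\le\mathbb E[U^\circ\psi(H^{(n)})]\\&\le\eta\,\mathbb E\Phi(H^{(n)})+\eta\,\mathbb E\Phi(U^\circ/\eta).\end{aligned}$$

The last inequality follows by distinguishing whether $U^\circ\le\eta H^{(n)}$. With $\eta=1/(2k)$, the first term on the right is absorbed by the left side. Letting $n\to\infty$ gives $J<\infty$. □

### Proof of Corollary 4.1

Adjoining an independent i.i.d. sequence does not increase the $\alpha$-mixing coefficients. So those of $(X_i,Z_i)$ are $O(n^{-\nu})$, and the $Z_i^{-1}$ are bounded.

Divide the two sums defining $r_n^*$ by $nh_n^d$. By (3), their expectations are $cm_\ell(x)+O(h_n^2)$. Each summand has variance $O(h_n^d)$. The covariance at lag $j\geq1$ is $O(h_n^{2d})$ by the density bounds, and $O(j^{-\nu})$ by the covariance inequality for bounded mixing variables. Moreover

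$$\sum_{j\ge1}\min(h_n^{2d},j^{-\nu})=O(h_n^{2d(1-1/\nu)})=o(h_n^d).$$

Both normalized sums thus have variance $O(1/(nh_n^d))$. Since $m_2(x)>0$, the result follows. □

## Appendix

### Proof of Lemma 5.1

The function $\Lambda_{p,q}(\log z-\log a)$ is a sum of three products $\varphi_j(z)\theta_j(a)$. The $\theta_j$ are linearly independent: they are the constant $1$ together with

- $a^{-p}$ and $a^{-q}$, if $pq\neq0$ and $p<q$;
- $a^{-p}$ and $a^{-p}\log a$, if $p=q\ne0$;
- $a^{-s}$ and $\log a$, if exactly one exponent $s$ is nonzero;
- $\log a$ and $\log^2a$, if $p=q=0$.

Hence the left side of (2) is finite for all $a$ exactly when the three $\varphi_j(Z)$ are integrable. Comparing the coefficients of the two nonconstant $\theta_j$ gives the stated equations. The constant term defines $b(t)$. □

### Proof of Lemma 5.2

Put $\Phi_0(x)=x^\rho$ if $\rho\neq1$, and $\Phi_0(x)=x\log x$ if $\rho=1$. Then $\Phi_0\le\Phi\le\Phi_0+1$.

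If $Z$ is a synthetic lifetime, take $U=Z^s/c$. By Lemma 5.1, $\mathbb E_t\Phi_0(U/t^s)$ equals $c^{1-\rho}$, or $-\log c$ when $\rho=1$. This proves (4).

Conversely, let $U$ satisfy (4). Put $\xi=1$ on censored observations. On an uncensored observation with $Y=t$, let $\xi$ be an independent lognormal variable with mean one and logarithmic variance $\sigma^2(t)$. Then $\mathbb E_t[U\xi]=t^s$.

If $\rho\ne1$, replacing $U$ by $U\xi$ multiplies the positive quantity $\mathbb E_t[\Phi_0(U/t^s);\delta=1]$ by $e^{\rho(\rho-1)\sigma^2(t)/2}$. If $\rho=1$, it adds $\tfrac12\sigma^2(t)\,\mathbb E_t[U/t^s;\delta=1]$ to that quantity. In both cases we can solve for a measurable $\sigma^2(t)\ge0$ such that

$$\mathbb E_t\Phi_0(U\xi/t^s)=M\quad\text{for every }t.$$

Set $Z^s=cU\xi$, with $c=M^{1/(1-\rho)}$ if $\rho\ne1$ and $c=e^{-M}$ if $\rho=1$. Both equations of Lemma 5.1 then hold. □

### Proof of Lemma 5.3

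The convolution of two nonzero, nonnegative, bounded integrable functions is continuous and nonzero. Replacing $\pi$ by $\pi*\pi$ and $A$ by $2A$, we may therefore assume that $\pi$ dominates a positive multiple of Lebesgue measure on an open interval.

Let $\chi$ be smooth with compact support in that interval. Then $\chi'(v)\,dv=\phi(v)\,\pi(dv)$ for a bounded $\phi$ with $\int\phi\,d\pi=0$. Define

$$k(u)=\iint w(u+v+v')\,\chi'(v)\chi'(v')\,dv\,dv'.$$

The function $k$ is continuous. It is $\pi$-harmonic by Fubini's theorem, which applies because of the lower bound on $w$. It is unchanged when a constant is added to $w$.

Let $S_n=\xi_1+\dots+\xi_n$ be a random walk with step law $\pi$, and fix $u$. After adding a constant to $w$, we may assume that $w(u+S_n)\ge0$ for all $n$. Then

$$\begin{aligned}0&\le\mathbb E\Big[w(u+S_n)\Big(\sum_{i\le n}\phi(\xi_i)\Big)^2\Big]\\&=n(n-1)k(u)+n\,\mathbb E\big[\phi(\xi_1)^2\{w(u+\xi_1)+(n-1)A\}\big].\end{aligned}$$

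Dividing by $n^2$ and letting $n\to\infty$ gives $k+A\int\phi^2d\pi\ge0$. By Deny's theorem, $k$ belongs to the span of the $e^{su}$ with $\hat\pi(s)=1$, a space that contains the constants.

Now let $\chi$ approach a Dirac mass. Then $k$ tends, as a distribution, to a translate of $w''$. The span is finite-dimensional and translation invariant, so it contains $w''$. □

### Proof of Lemma 5.4

Put $m=\mu(\mathbb R)$, and note that $b=\int\Lambda\,d\mu>0$. We first show that $\Lambda$ is an exponential polynomial with real exponents.

If $m<1$, apply Deny's theorem to the positive harmonic function $\Lambda+b/(1-m)$. If $m=1$, apply Lemma 5.3. Steps 1–4 treat the case $m>1$. There we put $\beta=b/(m-1)$, so that $\Lambda-\beta$ is $\mu$-harmonic.

*Step 1: the two ends of $\Lambda$.* A random walk with step law $\mu/m$ satisfies $\mathbb E\Lambda(S_n)=\beta(1-m^{-n})$. Also $|S_n|\to\infty$ in probability, since the step law is nondegenerate. Hence one of the limits $\Lambda(\pm\infty)$ is at most $\beta$. After a reflection, we may assume that

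$$\Lambda\le\beta\quad\text{on }(-\infty,0].$$

Suppose that $\Lambda(+\infty)<\infty$. Dominated convergence in (5) gives $\Lambda(+\infty)=\beta$. Then $\beta-\Lambda$ is bounded, nonnegative, nonzero and harmonic. By Deny's theorem it is constant, which is false. Thus $\Lambda(+\infty)=\infty$.

Letting $u\to\infty$ in

$$(1-\mu\{0\})\Lambda(u)+b=\int_{v\ne0}\Lambda(u+v)\mu(dv)$$

now shows, by Fatou's lemma, that $\mu\{0\}<1$.

*Step 2: the equation $\hat\mu=1$ has a positive root.* Suppose that $\hat\mu>1$ on $[0,\infty)$, infinite values being allowed. Since $\mu\{0\}<1$, the measure $\mu$ must charge $(0,\infty)$.

Let $\mu_R$ be the restriction of $\mu$ to $[-R,R]$. The functions $\hat\mu_R$ are continuous and increase with $R$. For large $R$ they tend to infinity at $+\infty$. By compactness, for some $R$ the minimum $\lambda$ of $\hat\mu_R$ on $[0,\infty)$ exceeds one. Let it be attained at $s_0$.

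The probability measure $\pi_0(dv)=\lambda^{-1}e^{s_0v}\mu_R(dv)$ has mean $\bar v\ge0$, and $s_0\bar v=0$. By (5) and Jensen's inequality, for $u>R$,

$$\log(\Lambda(u)+b)\ge\log\lambda+\int\log\Lambda(u+v)\,\pi_0(dv).$$

Choose $u_0>R$ so large that $\Lambda(u_0-R)\ge1$ and

$$\int\log\Lambda(u+v)\,\pi_0(dv)\le\log\Lambda(u)-\tfrac12\log\lambda\qquad(u\ge u_0).$$

Let $N_0$ be the first time a walk $S_n$ with step law $\pi_0$ becomes negative. Then

$$\log\Lambda(u_0+S_{n\wedge N_0})+\tfrac12(n\wedge N_0)\log\lambda$$

is a nonnegative supermartingale, so $\mathbb EN_0<\infty$. Wald's identity gives $\mathbb ES_{N_0}=\bar v\,\mathbb EN_0\ge0$, a contradiction.

So $\hat\mu(s)\le1$ for some $s>0$. Since $\hat\mu$ is convex and continuous on $[0,s]$ and $\hat\mu(0)>1$, the equation $\hat\mu=1$ has a smallest real root $\sigma$, and $\sigma>0$.

*Step 3: a ladder variable.* Put $\pi(dv)=e^{\sigma v}\mu(dv)$. This is a probability measure whose negative part has finite mean. For small $\eta>0$,

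$$\int\eta^{-1}(1-e^{-\eta v})\,\pi(dv)=\eta^{-1}\big(1-\hat\mu(\sigma-\eta)\big)<0.$$

By monotone convergence, $\pi$ has a finite mean that is at most zero. For a walk $S_n$ with step law $\pi$, the time $N=\inf\{n\ge1:S_n<0\}$ is therefore almost surely finite.

The law of $S_N$ has a nonzero absolutely continuous part. To see this, condition on the first step being drawn from the absolutely continuous part of $\pi$; every $S_n$ then has a density.

Since $\int e^{-\sigma v}\pi(dv)=m$,

$$\mathbb Ee^{-\sigma S_N}\le m\sum_{n\ge0}\mathbb E[e^{-\sigma S_n};N>n].$$

Reversing the first $n$ steps turns $\{N>n\}$ into the event that $n$ is a weak ascending ladder epoch. This is the duality lemma of [8, Section XII.2]. The last sum thus equals $\sum_{j\ge0}\vartheta^j$, where $\vartheta$ is the Laplace transform at $\sigma$ of the possibly defective first weak ascending ladder height. That height is not almost surely zero, so $\vartheta<1$. Hence

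$$\mathbb Ee^{-\sigma S_N}<\infty.\tag{8}$$

*Step 4: reduction to Lemma 5.3.* The function $g(u)=e^{-\sigma u}(\Lambda(u)-\beta)$ is $\pi$-harmonic. It satisfies $g(u)\ge-\beta e^{-\sigma u}$ everywhere, and $g\le0$ on $(-\infty,0]$. Optional stopping gives

$$\begin{aligned}g(u)&=\mathbb E[g(u+S_N);N\le n]+\mathbb E[g(u+S_n);N>n]\\&\ge\mathbb E[g(u+S_N);N\le n]-\beta e^{-\sigma u}\,\mathbb P(N>n).\end{aligned}$$

By (8), the negative part of $g(u+S_N)$ is integrable. Letting $n\to\infty$ shows that $g(u+S_N)$ is integrable and that

$$g_1(u):=g(u)-\mathbb Eg(u+S_N)\ge0.$$

The function $g_1$ is $\pi$-harmonic by Tonelli's theorem and (8). It is continuous by dominated convergence, because (L) gives $\Lambda(u+v)\le\Lambda(u_1+v)+\Lambda(u_2+v)$ for $u_1\le u\le u_2$.

Deny's theorem now gives $g_1(u)=A+Be^{\theta u}$ with $A,B\ge0$. Here $\theta>0$ because $\sigma$ is the smallest root, and the second term is absent if there is no other root. Define

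$$w(u)=\frac{Be^{\theta u}}{1-\mathbb Ee^{\theta S_N}}-g(u).$$

Then $w\ge0$ on $(-\infty,0]$, and $\mathbb Ew(u+S_N)=w(u)+A$. Apply Lemma 5.3 to the law of $S_N$. Since $S_N<0$, the only real root is zero, so $w''$ is constant. Thus $\Lambda$ is an exponential polynomial with real exponents in this case too.

*Step 5: at most two terms occur.* Return to arbitrary $m$. The differences $\Lambda(\cdot+x)-\Lambda$, $x\in\mathbb R$, are $\mu$-harmonic. Their span is finite-dimensional and translation invariant, and it contains $\Lambda'$. It therefore has a basis of monomials $u^je^{su}$, in which each power $j$ appears together with all lower powers.

Harmonicity at $u=0$ gives $\hat\mu(s)=1$ for each exponent $s$. It also gives $\int v^je^{sv}\mu(dv)=0$ whenever $j\ge1$ occurs. The latter is impossible for $j=2$. If $j=1$ occurs, Jensen's inequality shows that $\hat\mu(s')>1$ for every $s'\ne s$, so there is no other exponent. In every case $\hat\mu=1$ has at most two real roots.

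Consequently $\Lambda'$ is a combination either of $e^{pu}$ and $e^{qu}$, or of $e^{pu}$ and $ue^{pu}$. Since $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda>0$ elsewhere, $\Lambda$ is a positive multiple of some $\Lambda_{p,q}$. □
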